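# Risk-Constrained Gaussian CVaR Bandits: Optimal Regret Down to the Constant Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-constrained bandit, a learner seeks the arm of least mean loss among those whose Conditional Value at Risk (CVaR) is at most a given threshold. For Gaussian arms with unknown means and variances, Chang, Zhu and Tan (2020) gave logarithmic bounds on three regrets, with constants that match their lower bounds only in special regimes. We obtain the optimal constants at every confidence level and determine what lies beyond them. For the risk and suboptimality regrets, any prescribed $o(\log n)$ can be subtracted from the optimal leading term. The infeasibility regret behaves differently. An infeasible arm with an attractive mean is pulled at most $(\log n+\frac12\log\log n+g+o(1))/I$ times in expectation, with $I$ and $g$ explicit, and $+\frac12$ becomes $-\frac12$ when the horizon is known. An integral inequality ties $g$ to the extra regret on instances whose best arm lies exactly on the threshold. Every consistent policy obeys it, and our algorithm meets it with equality.

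## 1. Introduction

A multi-armed bandit asks a learner to choose repeatedly among $K$ unknown loss distributions while observing only the chosen one. In finance and medicine a low average loss is not enough, because rare large losses matter. One remedy is to minimise the mean subject to an upper bound on the CVaR.

The constraint makes the problem discontinuous. Without it, an arm that is barely optimal can be overlooked at little cost. With it, an arm that is barely *feasible* may be far better than all other feasible arms. This paper shows that the discontinuity determines the lower-order terms of the regret, and computes them.

### 1.1. Related Work

Kagrecha et al. (2020) introduced the problem and its three regrets, with a confidence-bound algorithm that is optimal up to constant factors. Chen et al. (2022) studied a related problem with bounded observations. Their bounds are within a factor of two of the first-order lower bound for Bernoulli arms. They also observed that deciding feasibility by a posterior sample fails when the best arm lies on the threshold.

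The closest work is Chang, Zhu and Tan (2020), henceforth CZT. Their Theorems 1–3 bound the three regrets of the Thompson sampling algorithm CVaR-TS on Gaussian arms. These are the bounds we improve.

Without a constraint, first-order optimality in the sense of Lai and Robbins (1985) and Burnetas and Katehakis (1996) is well studied. See Honda and Takemura (2014) for Gaussian means, Cowan and Katehakis (2015) for general scores, and Baudry et al. (2021) and Chang and Tan (2022) for risk measures of bounded arms. Most recently, Chang (2026) treats continuous risk measures of sub-Gaussian arms, with an $o(\log n)$ remainder. Second-order terms for mean rewards appear in Honda and Takemura (2015), Lattimore (2018) and Garivier et al. (2019). The known second-order lower bounds assume a guarantee that is uniform over instances.

Our tools come from sequential testing. Mixture tests are described by Robbins (1970), and their scale-invariant versions by Lai (1976) and Wang and Ramdas (2023). For a simple null hypothesis, Pollak and Siegmund (1975) expanded the expected sample size, and Pollak (1978) showed that its half iterated logarithm is unavoidable in a minimax sense. Fellouris and Tartakovsky (2012) obtained minimaxity up to $o(1)$, building on Lorden (1977). Here the null hypothesis has an unknown scale, competing policies need not be invariant, and no error probability is prescribed.

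### 1.2. Contributions

- **Algorithm.** We give an index policy, CVaR-Mix, whose leading constants are optimal and improve on those of CZT (Remark 1). If an optimal arm is exactly on the threshold there is an extra $b\log n$, where $b$ is as small as the user wishes.
- **Risk and suboptimality regrets.** Outside that case, the optimal leading term can be undercut by any prescribed $o(\log n)$.
- **Infeasibility regret.** We bound the pulls of *hard* arms, which include all deceiver arms, up to $o(1)$.
- **Lower bound.** We prove an inequality $\int\kappa e^{-g}\le b$ for all consistent policies, with no uniformity assumption. It shows that our constant term is Pareto optimal.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the bounds, Section 5 outlines the arguments, and Section 6 concludes. Full proofs are in the supplementary material.

## 2. Problem formulation

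There are $K\ge2$ arms. Arm $i$ yields independent $\mathcal N(\mu_i,\sigma_i^2)$ losses $X_{i,1},X_{i,2},\dots$, where
$$\theta_i=(\mu_i,\sigma_i)\in\Theta=\{(\mu,\sigma)\in\mathbb R\times(0,\infty):\sigma\le\sigma_{\max}\}.$$
The bound $\sigma_{\max}\in(0,\infty]$ is known. The risk of $\theta=(\mu,\sigma)$ is $\rho(\theta)=\mu+c\sigma$ for a fixed $c>0$.

The CVaR at level $\alpha$ is the case $c=c_\alpha^*$, the CVaR of $\mathcal N(0,1)$. CZT use the expression $\frac{\alpha}{1-\alpha}\mu+c^*_\alpha\sigma$ instead. It is a positive multiple of $\rho$ with $c=(1-\alpha)c_\alpha^*/\alpha$, so both conventions are covered.

**Definition 1.** Given a threshold $\tau$, the *feasible* arms are $\mathcal K_\tau=\{i:\rho(\theta_i)\le\tau\}$.

- If $\mathcal K_\tau\neq\emptyset$, the instance is *feasible*, and the optimal arms $\mathcal K^*$ are the feasible arms of least mean $\mu^*$. It is a *boundary* instance if some optimal arm has risk exactly $\tau$, and an *interior* instance otherwise. An infeasible arm with $\mu_i\le\mu^*$ is a *deceiver*.
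- If $\mathcal K_\tau=\emptyset$, the instance is *infeasible*, and $\mathcal K^*$ consists of the arms of least risk $\rho^*$.

Let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds. Put $\Delta(i)=\mu_i-\mu^*$, $\Delta_\tau(i)=\rho(\theta_i)-\tau$ and $\Delta_r(i)=\rho(\theta_i)-\rho^*$. The regrets are
$$\mathcal R^{\rm sub}_n=\sum_{i\in\mathcal K_\tau\setminus\mathcal K^*}\Delta(i)\,\mathbb ET_{i,n},\qquad \mathcal R^{\rm inf}_n=\sum_{i\notin\mathcal K_\tau}\Delta_\tau(i)\,\mathbb ET_{i,n},\qquad \mathcal R^{\rm risk}_n=\sum_{i\notin\mathcal K^*}\Delta_r(i)\,\mathbb ET_{i,n}.$$
The first two apply to feasible instances and the third to infeasible ones. A policy is *consistent* if $\mathbb ET_{i,n}=o(n^a)$ for all instances, all $i\notin\mathcal K^*$ and all $a>0$. It is *anytime* if it does not depend on $n$.

**Information numbers.** Define
$$\mathcal A(x)=\begin{cases}\{\theta\in\Theta:\mu\le\mu^*-x,\ \rho(\theta)\le\tau\}&\text{in a feasible instance},\\ \{\theta\in\Theta:\rho(\theta)\le\rho^*-x\}&\text{in an infeasible instance}.\end{cases}$$
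For $i\notin\mathcal K^*$, let $I_i=\min_{\theta\in\mathcal A(0)}\mathrm{KL}(\theta_i,\theta)>0$. In the coordinates $(a,z)=(\mu/\sigma,1/\sigma)$,
$$\mathrm{KL}(\theta_i,\theta)=-\log(\sigma_iz)+\tfrac12\big(\sigma_i^2z^2+(\mu_iz-a)^2-1\big).\tag{1}$$
This function is strictly convex with compact sublevel sets, and all our constraints are affine in $(a,z)$. Nearest points in KL divergence therefore exist and are unique.

For $u>-c$, let $r=r(u)$ be the positive root of
$$r^2+ur(ur+c)=1,\tag{2}$$
and put
$$\theta(u,\sigma_0)=(\tau+ur\sigma_0,\ r\sigma_0),\qquad\theta^0(\sigma_0)=(\tau-c\sigma_0,\ \sigma_0).$$
Every infeasible Gaussian equals $\theta(u,\sigma_0)$ for exactly one pair, with $u=(\mu-\tau)/\sigma$. Minimising (1) along the line $\rho=\tau$ shows that its nearest feasible Gaussian is $\theta^0(\sigma_0)$, at divergence
$$J(u)=\tfrac c2(c+ur)-\log r .$$

**Definition 2.** A non-optimal arm is *soft* if the instance is infeasible, or if its nearest feasible point in $\Theta$ has mean greater than $\mu^*$. In a feasible instance, an arm $\theta_i=\theta(u_i,\sigma_0)$ is *hard* if $\sigma_0\le\sigma_{\max}$ and $\tau-c\sigma_0<\mu^*$. In that case $I_i=J(u_i)$.

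Every feasible non-optimal arm is soft.

Every deceiver is hard. Indeed, it has $-c<u<0$. If $ur+c\le0$, then (2) gives $r\le1$, so $ur+c\ge u+c>0$, a contradiction. Hence $ur+c>0$ and $r>1$. It follows that $\sigma_0<\sigma_i$ and $\tau-c\sigma_0<\mu_i\le\mu^*$.

When $\sigma_{\max}=\infty$, every non-optimal arm is soft or hard unless its nearest feasible point has mean exactly $\mu^*$.

**Renewal constants.** Let $Z_s$ be the log-likelihood ratio of $\theta(u,\sigma_0)$ to $\theta^0(\sigma_0)$ after $s$ samples from the former. It is a non-lattice random walk with drift $J=J(u)$ and finite variance, and its law does not depend on $\sigma_0$. Put
$$S(x)=\min\{k\ge0:Z_k\ge x\},\qquad R_x=Z_{S(x)}-x.$$
Classical renewal theory (Siegmund, 1985, Chapter VIII) gives a continuously distributed variable $R$ such that
$$J\,\mathbb ES(x)=x+\mathbb ER_x,\qquad\sup_{x\ge0}\mathbb ER_x<\infty,\qquad R_x\Rightarrow R\ \text{ and }\ \mathbb ER_x\to\mathbb ER\ \text{ as }x\to\infty.\tag{3}$$
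Define $\gamma(u)=\mathbb Ee^{-R}$, $\chi(u)=\mathbb ER$ and
$$v(u)=\frac{r^2\big(2r^2+(2ur+c)^2\big)}{2-cur},\qquad\kappa(u)=\frac{\gamma(u)\exp\big(\chi(u)-1+v(u)/2\big)}{\sqrt{\pi J(u)(2-cur)}}.$$

## 3. The CVaR-Mix Algorithm

The algorithm has three inputs:

- a continuous, positive, integrable weight $w$ on $(-c,\infty)$;
- a nonincreasing sequence $\varepsilon_t\to0$ with $(\log t)^{-1/4}\le\varepsilon_t\le1$ for $t\ge3$;
- a schedule, which is $\ell_t=\log t$ in the **anytime** version and $\ell_t\equiv\log(n/\log n)$ in the **known-horizon** version.

Let $L_{i,s}(\theta)$ be the likelihood of the first $s$ losses of arm $i$. Fix a proper prior $\Pi$ with a continuous positive density on $\mathbb R\times(0,\infty)$, such as a Normal-Gamma prior. For $s\ge2$, define
$$Q_{i,s}=\int L_{i,s}\,d\Pi,\qquad M_{i,s}=\frac{\int_{-c}^\infty w(u)\int_0^\infty L_{i,s}(\tau+u\sigma,\sigma)\,\frac{d\sigma}\sigma\,du}{\int_0^\infty L_{i,s}(\tau-c\sigma,\sigma)\,\frac{d\sigma}\sigma}.$$
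The first mixture yields confidence sets. The second tests whether the arm is on the threshold.

**Algorithm 1 (CVaR-Mix).** Play each arm twice. In each round $t>2K$:

1. For each arm $i$, with $s=T_{i,t-1}$, set
$$\mathcal C_i(t)=\{\theta\in\Theta:Q_{i,s}\le t(\log t)^2L_{i,s}(\theta)\},$$
$$\mathcal D_i(t)=\big\{\theta\in\mathcal C_i(t):\rho(\theta)\le\tau-\varepsilon_t\mathbf 1\{\log M_{i,s}\ge\ell_t\}\big\},$$
$$p_i(t)=\varepsilon_t\mathbf 1\{s<\max\nolimits_jT_{j,t-1}\}.$$
2. If some $\mathcal D_i(t)$ is nonempty, play an arm minimising $\min_{\theta\in\mathcal D_i(t)}\mu+p_i(t)$.
3. Otherwise, play an arm minimising $\min_{\theta\in\mathcal C_i(t)}\rho(\theta)+p_i(t)$.

These sets are almost surely compact. We take $\min\emptyset=\infty$ and break ties by index.

Steps 2 and 3 follow the selection rule of Kagrecha et al. (2020). The penalty $p_i(t)$ favours the most played arm, in the manner of Hodges' superefficient estimator.

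## 4. Regret Bounds of CVaR-Mix and Lower Bounds

The upper bounds hold for both schedules and allow several optimal arms. Write
$$g_w(u)=\log\frac{\kappa(u)}{\gamma(u)w(u)},\qquad b_w=\int_{-c}^\infty\gamma(u)w(u)\,du .$$

**Theorem 1.** *In an infeasible instance there is $\lambda>0$ such that every non-optimal arm satisfies, for all large $n$,*
$$\mathbb ET_{i,n}\le\Big(\frac1{I_i}-\lambda\varepsilon_n\Big)\log n.\tag{4}$$
*Consequently, for any nonnegative $\omega(n)=o(\log n)$, one choice of $(\varepsilon_t)$ gives*
$$\mathcal R_n^{\rm risk}\le\sum_{i\notin\mathcal K^*}\frac{\Delta_r(i)}{I_i}\big(\log n-\omega(n)\big)$$
*on every infeasible instance, for all large $n$.*

**Theorem 2.** *In an interior instance, every non-optimal arm satisfies $\mathbb ET_{i,n}\le(1+o(1))(\log n)/I_i$. Every soft arm satisfies (4), and every hard arm satisfies*
$$I_i\,\mathbb ET_{i,n}\le\ell_n+\tfrac12\log\ell_n+g_w(u_i)+o(1).\tag{5}$$
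*In particular, if all infeasible arms are hard,*
$$\mathcal R_n^{\rm inf}\le\sum_{i\notin\mathcal K_\tau}\frac{\Delta_\tau(i)}{J(u_i)}\Big(\log n\pm\tfrac12\log\log n+g_w(u_i)\Big)+o(1),$$
*with $+$ for the anytime version and $-$ for the known-horizon version.*

**Theorem 3.** *In an interior instance, with $(\varepsilon_t)$ chosen as in Theorem 1, for all large $n$,*
$$\mathcal R_n^{\rm sub}\le\sum_{i\in\mathcal K_\tau\setminus\mathcal K^*}\frac{\Delta(i)}{I_i}\big(\log n-\omega(n)\big).$$
*In a boundary instance, for any admissible $(\varepsilon_t)$,*
$$\sum_{i\notin\mathcal K^*}\Big(\mathbb ET_{i,n}-\frac{\log n}{I_i}\Big)^+\le(b_w+o(1))\log n.\tag{6}$$

**Remark 1 (comparison with CZT).** Let $\Delta$ be the risk or infeasibility gap, and $h(x)=\frac12(x-1-\log x)$. In our units, Theorems 1 and 2 of CZT bound $\limsup\mathbb ET_{i,n}/\log n$ by $\max\{A_\xi,B_\xi\}$ for $\xi\in(0,1)$, where
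$$A_\xi=\frac2{\xi^2\Delta^2},\qquad\frac1{B_\xi}=h\Big(\frac{c^2\sigma_i^2}{(c\sigma_i-(1-\xi)\Delta)^2}\Big).$$
Their Theorem 3 gives the constant $2/\Delta(i)^2$.

These bounds should be read with $\sigma_{\max}=1$, since their proof replaces $\sigma_1^2$ by $1$ in a Gaussian density. They cannot all hold for larger $\sigma_{\max}$. Together they imply consistency, and a feasible non-optimal arm with $\sigma_i>1$ has $1/I_i\ge2\sigma_i^2/\Delta(i)^2$, contradicting Theorem 4(1) below.

For $\sigma_{\max}=1$, the point $(\mu,\sigma)$ attaining $I_i$ satisfies
$$(\mu_i-\mu)+c(\sigma_i-\sigma)\ge\Delta,\qquad I_i=\frac{(\mu_i-\mu)^2}{2\sigma^2}+h\Big(\frac{\sigma_i^2}{\sigma^2}\Big).$$
Either $\mu_i-\mu>\xi\Delta$, or $c(\sigma_i-\sigma)>(1-\xi)\Delta$, or both hold with equality. In each case
$$1/I_i<\max\{A_\xi,B_\xi\}.$$
The improvement is thus strict for every instance, every $\alpha$ and every $\xi$. Likewise $1/I_i\le2/\Delta(i)^2$ for feasible non-optimal arms, strictly if $\sigma_i<1$.

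To state the lower bound, fix all arms except arm $i$, so that they form an interior instance with best feasible mean $\mu^*$. Let
$$\Sigma=\{\sigma_0\in(0,\infty):\sigma_0\le\sigma_{\max},\ \tau-c\sigma_0<\mu^*\}.$$
For $\sigma_0\in\Sigma$, arm $i$ is the unique optimal arm when $\theta_i=\theta^0(\sigma_0)$, and it is hard when $\theta_i=\theta(u,\sigma_0)\in\Theta$. For a given policy, define
$$b(\sigma_0)=\limsup_{n\to\infty}\frac{\mathbb E_{\theta^0(\sigma_0)}[n-T_{i,n}]}{\log n}-\sum_{j\ne i}\frac1{I_j},$$
$$g(u,\sigma_0)=\limsup_{n\to\infty}\Big(J(u)\,\mathbb E_{\theta(u,\sigma_0)}T_{i,n}-\ell_n-\tfrac12\log\ell_n\Big).$$
Subscripts indicate the parameter of arm $i$, and the $I_j$ are those of the boundary instance. We take $\ell_n=\log n$ for anytime policies and $\ell_n=\log(n/\log n)$ for policies that know $n$. We set $g=+\infty$ if $\theta(u,\sigma_0)\notin\Theta$.

**Theorem 4 (Lower Bounds).** *Every consistent policy, possibly randomised, has the following properties.*

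1. *On every instance, $\mathbb P\big(T_{j,n}\ge(1-\delta)(\log n)/I_j\big)\to1$ for all $j\notin\mathcal K^*$ and $\delta>0$.*
2. *For Lebesgue-almost every $\sigma_0\in\Sigma$,*
$$\int_{-c}^\infty\kappa(u)\,e^{-g(u,\sigma_0)}\,du\le b(\sigma_0).\tag{7}$$

Part 1 is the classical bound, adapted to this problem by Kagrecha et al. (2020). Part 2 is the new statement. Its almost-everywhere form is in the tradition of Le Cam's theorem on superefficiency and Rissanen's bound on coding redundancy.

**Remark 2 (the constant term is optimal).** By definition, $\int\kappa e^{-g_w}=b_w$. Consider scales $\sigma_0\in\Sigma$ with $\sigma_0\sqrt{1+c^2/4}\le\sigma_{\max}$, which is no restriction if $\sigma_{\max}=\infty$. By (2), $r^2\le1+c^2/4$, so $\theta(u,\sigma_0)\in\Theta$ for all $u$.

Suppose a consistent policy has $b\le b_w$ and $g\le g_w$ at these scales. Then (7) forces $b=b_w$ and $g=g_w$ almost everywhere. Saving even a fraction of a pull on a set of positive measure must therefore be paid for on other hard arms, or by a multiple of $\log n$ on boundary instances. Applied to CVaR-Mix itself, this shows that the constants in (5) and (6) are exact as upper limits, almost everywhere.

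**Remark 3 (the value of the horizon).** A policy with $O(\log n)$ regrets on each instance has $b<\infty$, and hence $g>-\infty$ almost everywhere. For such policies the coefficients $+\frac12$ and $-\frac12$ cannot be lowered. Ignorance of the horizon costs $(\log\log n)/I_i$ pulls per hard arm, in the sense of upper limits.

**Remark 4 (first-order optimality on all instances).** A policy attaining every constant $1/I_j$ on all boundary instances has $b=0$. By (7), it has $g=+\infty$ almost everywhere.

This divergence can be arbitrarily slow. Run CVaR-Mix with $\ell_t=\log t+d_t$, where $d_t\uparrow\infty$ and $d_t=O(\log\log t)$. The proofs below apply unchanged, and the right side of (6) becomes $o(\log n)$. This version is first-order optimal for all three regrets on every instance, and (5) grows by only $d_n+o(1)$.

## 5. Proof Outline

The sets $\mathcal C_i(t)$ contain the true parameters after a random time of finite mean. Soon afterwards the most played arm is optimal, unless the instance is a boundary one. A soft arm is then played only if it could beat the best arm by $\varepsilon_t$, which raises its information number by a multiple of $\varepsilon_t$.

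A hard arm could be much better than the best arm, so the penalty does not help. It is played until $\log M_{i,s}$ reaches $\ell_n$. Near that time, $\log M_{i,s}$ is the random walk $Z_s$ plus an almost constant term. This is the idea of nonlinear renewal theory (Lai and Siegmund, 1977), and Lemma 3 proves the version we need. It gives both the expected crossing time in (5) and the probability that an arm on the threshold crosses, which yields (6).

For the lower bound, consider an arm that looks infeasible after $O(\log n)$ pulls and is then left alone. On a boundary instance this event costs almost the whole horizon, so $b$ bounds its probability. We average over the scale and change measure to the mixture in the numerator of $M_{i,s}$. At each hard parameter, what remains is an optimal stopping problem for $Z_s$, whose value produces $\kappa(u)$.

## 6. Conclusion

Soft arms admit no second-order lower bound under consistency alone. Hard arms have an optimal expansion that includes the constant term, governed by (7).

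The results are asymptotic on each fixed instance, and we make no claim about short horizons or worst-case regret. They concern an index policy rather than CVaR-TS. For arms that are neither soft nor hard, we prove only first-order optimality. Such arms arise when the nearest feasible point has mean exactly $\mu^*$, or when the variance bound is active there.

# Supplementary Material

Translate the losses so that $\tau=0$. Constants $C$ may change from line to line. They may depend on the instance and on other fixed choices, but not on $n,t,s$ or $\ell$.

For a single arm, $\hat\theta_s=(\hat\mu_s,\hat\sigma_s)$ is the unrestricted maximum likelihood estimate and $\hat u_s=\hat\mu_s/\hat\sigma_s$. We use throughout the identity
$$L_s(\theta)=L_s(\hat\theta_s)\,e^{-s\,\mathrm{KL}(\hat\theta_s,\theta)}.\tag{8}$$

## A. Proof of Theorem 1

Let $\Gamma_i\ge2$ be the least integer such that $|\hat\theta_{i,s}-\theta_i|\le s^{-0.45}$ for all $s\ge\Gamma_i$. Bernstein's inequality for the sample means of $X$ and $X^2$ gives $\mathbb P(\Gamma_i>m)\le Ce^{-m^{0.1}/C}$.

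**Lemma 1.** *Fix $d_0>0$. Suppose that $2K<t\le n$, that $s=T_{i,t-1}\ge\Gamma_i$, and that $\mathcal C_i(t)$ contains a point $\theta$ with $\mathrm{KL}(\theta_i,\theta)\ge d\ge d_0$. Then*
$$s\le\frac{\log n}d+C(\log n)^{0.55},$$
*where $C$ depends on $d_0$ but not on $d$.*

*Proof.* We may assume that $s$ exceeds a large constant. Integrating (8) over the disc of radius $s^{-1/2}$ about $\hat\theta_s$ gives $Q_{i,s}\ge L_{i,s}(\hat\theta_s)/(Cs)$. Hence
$$s\,\mathrm{KL}(\hat\theta_s,\theta)\le\log(Csn\log^2n).$$

Put $P=(\sigma_i^2+(\mu_i-\mu)^2)/\sigma^2$. By (1), $\mathrm{KL}(\theta_i,\theta)\ge\frac12(P-1-\log P)$, so $P\le C(1+\mathrm{KL}(\theta_i,\theta))$. Also by (1),
$$|\mathrm{KL}(\hat\theta_s,\theta)-\mathrm{KL}(\theta_i,\theta)|\le C|\hat\theta_s-\theta_i|(1+P).$$
Thus $\mathrm{KL}(\hat\theta_s,\theta)\ge(1-Cs^{-0.45})d$, and
$$d\,(s-Cs^{0.55})\le\log(Csn\log^2n).$$
This first gives $s\le C\log n$, and then the claim. ∎

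**Lemma 2.** *For $i\notin\mathcal K^*$, $\min_{\mathcal A(x)}\mathrm{KL}(\theta_i,\cdot)\to I_i$ as $x\uparrow0$. Moreover, there is $\lambda_0>0$ such that, for $0\le x\le1$, the bound $\mathrm{KL}(\theta_i,\theta)\ge I_i+\lambda_0x$ holds*

- *(a) on $\mathcal A(x)$, if $i$ is soft;*
- *(b) on $\{\rho\le-x\}$, if $i$ is hard.*

*Proof.* The limit follows from compactness of the sublevel sets of (1).

For (a) in a feasible instance, the constraint $(\mu-\mu^*)/\sigma\le0$ is affine in $(a,z)$. It therefore has a Lagrange multiplier $\lambda_1\ge0$ such that
$$\mathrm{KL}(\theta_i,\theta)+\lambda_1(\mu-\mu^*)/\sigma\ge I_i\quad\text{for all feasible }\theta\in\Theta.$$
If $\lambda_1=0$, the minimiser over $\mathcal A(0)$ would be the nearest feasible point, contrary to softness. So $\lambda_1>0$. Since $\sigma$ is bounded on $\{\mathrm{KL}(\theta_i,\cdot)\le I_i+1\}$, the bound follows.

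For an infeasible instance, use the constraint $(\rho-\rho^*)/\sigma\le0$. For (b), use $\rho/\sigma\le0$. Their multipliers are positive because $\theta_i$ has divergence $0<I_i$. ∎

*Proof of Theorem 1.* We treat all types of instance together, for later use. Let $U$ be the least $t\ge3$ with $\sup_{j,s}Q_{j,s}/L_{j,s}(\theta_j)\le t\log^2t$. Ville's inequality gives $\mathbb P(U>t)\le K/(t\log^2t)$. For $t\ge U$, every $\mathcal C_j(t)$ contains $\theta_j$.

Fix $\delta\in(0,1]$. By Lemma 2, choose $t_0>2K$ such that
$$\min_{\mathcal A(-\varepsilon_{t_0})}\mathrm{KL}(\theta_i,\cdot)\ge I_i/(1+\delta)\quad\text{for all }i\notin\mathcal K^*.$$
In a non-boundary instance, require also that $\varepsilon_{t_0}\le|\rho(\theta_k)|$ for all $k\in\mathcal K^*$. Put $V=t_0+U+\sum_j\Gamma_j$. This variable does not depend on $n$, and $\mathbb EV<\infty$.

In a boundary instance, fix an optimal arm $k$ with $\rho(\theta_k)=0$, and call round $t$ *blocked* if $\sup_s\log M_{k,s}\ge\ell_t$. In other instances no round is blocked, and $k$ may be any optimal arm.

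We claim that if $i\notin\mathcal K^*$ is played in an unblocked round $t\ge V$, then
$$\mathcal C_i(t)\cap\mathcal A\big(p_i(t)-p_k(t)\big)\neq\emptyset.\tag{9}$$
There are three cases.

- In a feasible instance, $\theta_k\in\mathcal D_k(t)$. So step 2 is used, and $\min_{\mathcal D_i(t)}\mu+p_i(t)\le\mu^*+p_k(t)$.
- In an infeasible instance where step 2 is used, $\mathcal C_i(t)$ has a point with $\rho\le0\le\rho^*-\varepsilon_t$.
- In an infeasible instance where step 3 is used, $\min_{\mathcal C_i(t)}\rho+p_i(t)\le\rho^*+p_k(t)$.

Each case gives (9).

A pull made when $T_{i,t-1}\ge V$ has $t\ge V$ and $T_{i,t-1}\ge\Gamma_i$. Since $p_i(t)-p_k(t)\ge-\varepsilon_{t_0}$, Lemma 1 gives
$$T_{i,n}\le V+(1+\delta)\frac{\log n}{I_i}+C(\log n)^{0.55}+\#\{\text{blocked rounds }t\le n\text{ in which }i\text{ is played}\}.\tag{10}$$
The same bound holds at each earlier time $t\ge3$, with $t$ in place of $n$.

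Now take a non-boundary instance and $\delta=1$. By (10), $T_{j,t-1}\le V+C\log t$ for all $j\notin\mathcal K^*$. This is less than $(t-1)/K$ once $t\ge C_1V$, for a suitable constant $C_1\ge1$. From then on, every most played arm is optimal. Taking such an arm as $k$ in (9) gives $p_i(t)-p_k(t)=\varepsilon_t\ge\varepsilon_n$.

For a soft arm, Lemmas 1 and 2(a) now yield
$$T_{i,n}\le C_1V+\frac{\log n}{I_i+\lambda_0\varepsilon_n}+C(\log n)^{0.55}.$$
Since $\varepsilon_n\log n\ge(\log n)^{0.75}$, this proves (4) for all soft arms in infeasible and interior instances.

Finally, given $\omega$, choose
$$\varepsilon_t=\min\Big\{1,\ \sup_{m\ge t}\Big[(\log m)^{-1/4}+\sqrt{\omega(m)/\log m}\Big]\Big\}.$$
Then $\omega(n)=o(\varepsilon_n\log n)$, and the regret bound follows. ∎

## B. Proof of Theorem 2

Consider one arm with parameter $\theta=\theta(u,\sigma_0)$, and write $\theta^0=\theta^0(\sigma_0)$. Since $M_s$ and $Z_s$ are invariant under rescaling, take $\sigma_0=1$. Let
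$$Y_s=\sum_{k\le s}\big(X_k-\mathbb EX,\ X_k^2-\mathbb EX^2\big).$$
Note that $Z_s-Js$ is a linear function of $Y_s$.

For large $\ell$, put $s_\pm=\lfloor\ell/J\pm\ell^{0.6}\rfloor$ and $Z'_k=Z_{s_-+k}-Z_{s_-}$. Define
$$G=\Big\{\max_{s\le s_+}|Y_s|\le\ell^{0.55},\quad\max_{s_-\le s\le s_+}|Y_s-Y_{s_-}|\le\ell^{0.35}\Big\}.$$
Bernstein's inequality gives $\mathbb P(G^c)\le Ce^{-\ell^{0.1}/C}$. From now on, $S(\cdot)$ and its overshoot refer to the walk $Z'$.

**Lemma 3.** *There are numbers $\delta_\ell\to0$, and variables $x_\ell$ determined by $X_1,\dots,X_{s_-}$, such that $\mathbb Ex_\ell^2=O(\ell^2)$ and*
$$Js_-+\mathbb Ex_\ell+\chi=\ell+\tfrac12\log\ell+g_w(u).\tag{11}$$
*On $G$ we have $x_\ell=J\ell^{0.6}+O(\ell^{0.55})$, $Z'_{s_+-s_-}=2J\ell^{0.6}+O(\ell^{0.35})$, and*
$$\big|\log M_{s_-+k}-\ell-(Z'_k-x_\ell)\big|\le\delta_\ell\qquad(0\le k\le s_+-s_-).\tag{12}$$

*Proof.* **Laplace approximation.** By (8) and the substitution $z=\hat\sigma_s/\sigma$,
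$$M_s=\frac{\iint w(a)\,e^{-s\psi(a,z)}\,\frac{dz}z\,da}{\int e^{-s\psi(-c,z)}\,\frac{dz}z},\qquad\psi(a,z)=-\log z+\tfrac12\big(z^2+(\hat u_sz-a)^2-1\big).$$
The convex function $\psi$ has minimum $0$ at $(\hat u_s,1)$, where its Hessian has determinant $2$. Its restriction to $a=-c$ has minimum $J(\hat u_s)$ at $\hat r=r(\hat u_s)$, with second derivative $(2-c\hat u_s\hat r)/\hat r^2$.

Outside a fixed neighbourhood of either minimiser, the exponent exceeds its minimum by a positive amount. These regions are exponentially negligible, because $\sup_a\int e^{-\psi(a,z)}\,dz/z\le C$ and $w$ is integrable. Laplace's method gives
$$M_s=(1+o(1))\,w(\hat u_s)\sqrt{\frac{\pi(2-c\hat u_s\hat r)}s}\;e^{sJ(\hat u_s)},\tag{13}$$
uniformly for $\hat u_s$ in compact subsets of $(-c,\infty)$.

**Expansion of the exponent.** By (8),
$$J(\hat u_s)-\frac{Z_s}s=\mathrm{KL}(\hat\theta_s,\theta)-\big[\mathrm{KL}(\hat\theta_s,\theta^0)-J(\hat u_s)\big].$$
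Both terms on the right are smooth nonnegative functions of $Y_s/s$ near $0$, and both vanish at $0$. Hence, for small $|Y_s|/s$,
$$sJ(\hat u_s)=Z_s+\frac{q(Y_s)}s+O\Big(\frac{|Y_s|^3}{s^2}\Big)$$
for a quadratic form $q$. We compute $\mathbb E\,q(Y_s)/s$.

To second order, the first term is $(\hat\mu_s-\mu)^2/(2\sigma^2)+(\hat\sigma_s^2-\sigma^2)^2/(4\sigma^4)$. It contributes $\frac12+\frac12=1$.

The bracket is the value at $z=1$, minus the minimum, of $-\log z+\frac1{2s}\sum_k(zX_k+c)^2$. By (2), $\mathbb E[X^2+cX]=1$ and $1+\mathbb EX^2=2-cur$. So the quadratic part of the bracket is
$$\frac{\big(s^{-1}\sum_k(X_k^2+cX_k-1)\big)^2}{2(2-cur)}.$$
Since $\operatorname{Var}(X^2+cX)=2r^4+r^2(2ur+c)^2$, it contributes $v/2$. Thus $\mathbb E\,q(Y_s)/s=1-v/2$.

**Freezing the correction.** On $G$, for $s_-\le s\le s_+$, the cubic remainder is $O(\ell^{-0.35})$, and
$$\frac{q(Y_s)}s-\frac{q(Y_{s_-})}{s_-}=O(\ell^{-0.1}).$$
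Also $\hat u_s\to u$ and $Js/\ell\to1$, uniformly. So (12) holds with
$$x_\ell=\ell+\tfrac12\log\frac{\ell}{\pi J(2-cur)}-\log w(u)-\frac{q(Y_{s_-})}{s_-}-Z_{s_-}.$$
Taking expectations gives (11). The remaining estimates follow from this formula and the definition of $G$. ∎

*Proof of Theorem 2.* The first-order bound follows from (10) by letting $\delta\downarrow0$. Soft arms were handled in Section A. Let $i$ be hard, and put $\ell=\ell_n$.

Suppose arm $i$ is played in a round $t\le n$ with $s=T_{i,t-1}\ge V$ and $\log M_{i,s}\ge\ell$. Step 2 is used in this round, so $\mathcal D_i(t)\ne\emptyset$. Since $\ell\ge\ell_t$, the set $\mathcal C_i(t)$ has a point with $\rho\le-\varepsilon_t\le-\varepsilon_n$. Lemmas 1 and 2(b) give, for large $n$,
$$s\le\frac{\log n}{J+\lambda_0\varepsilon_n}+C(\log n)^{0.55}<s_-.$$
The last step uses $\ell=\log n+O(\log\log n)$ and $\varepsilon_n\log n\ge(\log n)^{0.75}$.

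By Lemma 3, on $G$ the count $s_-+S(x_\ell+\delta_\ell)$ is at most $s_+$, and $\log M_{i,s}\ge\ell$ at that count. On $G_1=G\cap\{V\le s_-\}$, the arm is therefore never played at that count, so
$$T_{i,n}\le s_-+S(x_\ell+\delta_\ell).$$

Off $G_1$, use $T_{i,n}\le V+C\log n$. Integrability of $V$ gives $\mathbb P(G_1^c)=o(1/\log n)$, and hence $\mathbb E[T_{i,n};G_1^c]=o(1)$.

The variable $x_\ell$ is independent of $Z'$ and tends to infinity uniformly on $G$. Also $\mathbb ER_x\le C+|x|$ for every real $x$, and $\mathbb E[1+|x_\ell|;G^c]\to0$ by Cauchy–Schwarz. So (3) gives
$$J\,\mathbb ES(x_\ell+\delta_\ell)=\mathbb Ex_\ell+\chi+o(1).$$
Together with (11), this proves (5). The regret bound follows by substituting the two schedules. ∎

## C. Proof of Theorem 3

The interior bound follows from (4), because feasible non-optimal arms are soft.

In a boundary instance, Lemma 4 below shows that the expected number of blocked rounds is
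$$b_w\sum_{t\le n}e^{-\ell_t}+o(\log n).$$
This equals $(b_w+o(1))\log n$ for both schedules, and $o(\log n)$ for the schedule of Remark 4. Take expectations in (10), sum the positive parts over $i\notin\mathcal K^*$, and let $\delta\downarrow0$. This gives (6). ∎

**Lemma 4.** *For an arm on the threshold, $e^\ell\,\mathbb P(\sup_{s\ge2}\log M_s\ge\ell)\to b_w$ as $\ell\to\infty$.*

*Proof.* Let $\mathcal G_s$ be generated by the direction of the vector $(X_1,\dots,X_s)$. These $\sigma$-fields increase with $s$. The law on $\mathcal G_s$ depends only on $u=\mu/\sigma$; call it $\mathbb P_u$.

In polar coordinates, the density of the direction $e$ is a constant, independent of $u$, times
$$\int_0^\infty z^{s-1}\exp\Big(-\tfrac12\sum_k(ze_k-u)^2\Big)dz.$$
So $M_s$ is the density of $\int w(u)\mathbb P_u\,du$ with respect to $\mathbb P_{-c}$ on $\mathcal G_s$. With $N=\min\{s\ge2:\log M_s\ge\ell\}$, it follows that
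$$e^\ell\,\mathbb P_{-c}(N<\infty)=\int w(u)\,\mathbb E_u\big[e^{-(\log M_N-\ell)};N<\infty\big]\,du.$$
The expectation is at most $1$. By dominated convergence, it suffices to show that it tends to $\gamma(u)$ for each $u>-c$.

By (13) and the law of the iterated logarithm, almost surely $\log M_s\le Js+s^{0.55}$ for all large $s$. Hence $\mathbb P_u(N<s_-)\to0$.

Let $R'$ be the overshoot of $Z'$ over $x_\ell-\delta_\ell$. By independence and (3), $R'\Rightarrow R$. In particular, $\mathbb P_u(R'\le2\delta_\ell)\to0$. On $G\cap\{N\ge s_-\}\cap\{R'>2\delta_\ell\}$, inequality (12) gives
$$N=s_-+S(x_\ell-\delta_\ell),\qquad|\log M_N-\ell-R'|\le2\delta_\ell.$$
The expectation therefore tends to $\mathbb Ee^{-R}=\gamma(u)$. ∎

## D. Proof of Theorem 4

**Part 1.** We recall the standard argument. Fix $\delta\in(0,1)$. Slightly lowering the mean of the point attaining $I_j$ gives $\theta'\in\Theta$ that makes $j$ uniquely optimal, with $\mathrm{KL}(\theta_j,\theta')\le(1+\delta/2)I_j$.

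Let $s_n=(1-\delta)(\log n)/I_j$. By the strong law, with probability tending to one, the log-likelihood ratio of $\theta_j$ to $\theta'$ stays below $(1-\delta/4)\log n$ for the first $s_n$ samples. Changing measure gives
$$\mathbb P(T_{j,n}\le s_n)\le o(1)+n^{1-\delta/4}\,\mathbb P_{\theta'}(T_{j,n}\le s_n).$$
The last term tends to zero by consistency and Markov's inequality.

**Part 2.** Let $\mathcal F_s$ be generated by the first $s$ losses of arm $i$, all losses of the other arms, and the policy's random seed. Then $T=T_{i,n}$ is an $(\mathcal F_s)$-stopping time. Expected pull counts are continuous in the parameters, and each $I_j$ is monotone in $\sigma_0$, so $g$ and $b$ are Borel.

Fix any admissible weight $w$; here it is only a device of the proof. Fix a large integer $m$, and choose $m'$ with $2/m'\le J\le m'/2$ on $\mathcal U=[-c+1/m,m]$. Define
$$E_n=\Big\{\max\Big(2,\frac{\log n}{m'}\Big)\le T\le m'\log n,\quad\hat u_T\ge-c+\frac1{2m}\Big\}\in\mathcal F_T.$$

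*Step 1: $E_n$ is rare on boundary instances.* Fix $\sigma_0\in\Sigma$ and work under $\theta^0(\sigma_0)$. Put
$$\bar P_n(\sigma_0)=\begin{cases}(\log n)^{-1}\sum_{t\le n}\mathbb P(E_t)&\text{for an anytime policy},\\ (\log n)^{-1}\,n\,\mathbb P(E_n)&\text{for a known horizon}.\end{cases}$$
We claim that
$$\limsup_n\bar P_n(\sigma_0)\le b(\sigma_0).\tag{14}$$

In the anytime case, let $F=\bigcup_{t\ge t_1}E_t$. Since $\hat u_s\to-c$ almost surely, $\mathbb P(F)\to0$ as $t_1\to\infty$. Considering the last $t\le n$ at which $E_t$ occurs shows that
$$(n-T_{i,n})\mathbf 1_F\ge\sum_{t=t_1}^n\mathbf 1_{E_t}-m'(\log n)\mathbf 1_F.$$
Part 1 gives
$$\liminf_n\frac{\mathbb E[n-T_{i,n};F^c]}{\log n}\ge(1-\mathbb P(F))\sum_{j\ne i}\frac1{I_j}.$$
Adding the two contributions and letting $t_1\to\infty$ proves (14).

For a known horizon, use $F=E_n$. Its probability tends to zero, and $n-T_{i,n}\ge n-m'\log n$ on it. The same addition gives (14).

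*Step 2: change of measure.* For a Borel set $B\subset\Sigma$, let
$$\Lambda_s(B)=\frac{\int_BL_s(-c\sigma,\sigma)\,d\sigma/\sigma}{\int_0^\infty L_s(-c\sigma,\sigma)\,d\sigma/\sigma}.$$
The measure $d\sigma/\sigma$ is scale invariant. So the numerator of $M_s$ equals $\iint w(u)L_s(\theta(u,\sigma_0))\,du\,d\sigma_0/\sigma_0$. Applying Tonelli's theorem on each event $\{T=s\}$ gives
$$\int_B\mathbb P_{\theta^0(\sigma_0)}(E_n)\,\frac{d\sigma_0}{\sigma_0}=\int_0^\infty\!\!\int_{-c}^\infty w(u)\,\mathbb E_{\theta(u,\sigma_0)}\Big[\frac{\Lambda_T(B)}{M_T};E_n\Big]du\,\frac{d\sigma_0}{\sigma_0}.\tag{15}$$
This identity needs no performance guarantee outside $\Theta$.

Let $\Phi_m(\sigma_0)=\int_{\mathcal U}\kappa(u)e^{-g(u,\sigma_0)}\,du$, and suppose that $b<\infty$ on $B$. Restrict the right side of (15) to $\sigma_0\in B$ and $u\in\mathcal U$. Almost every point of $B$ is a Lebesgue density point, so Lemma 6 below and Fatou's lemma give
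$$\liminf_ne^{\ell_n}\int_B\mathbb P_{\theta^0(\sigma_0)}(E_n)\,\frac{d\sigma_0}{\sigma_0}\ge\int_B\Phi_m\,\frac{d\sigma_0}{\sigma_0}.$$
In the anytime case, average over horizons $t\le n$ with weights $1/t$. In both cases we obtain
$$\liminf_n\int_B\bar P_n\,\frac{d\sigma_0}{\sigma_0}\ge\int_B\Phi_m\,\frac{d\sigma_0}{\sigma_0}.\tag{16}$$

*Step 3: localisation.* For a rational $\beta>0$ and an integer $n_0$, let
$$B_{\beta,n_0}=\{\sigma_0\in\Sigma:b(\sigma_0)<\beta,\ \bar P_n(\sigma_0)\le\beta\text{ for all }n\ge n_0\}.$$
Applying (16) to its Borel subsets of finite measure shows that $\Phi_m\le\beta$ almost everywhere on this set. By (14), the union over $n_0$ is $\{b<\beta\}$. Letting $\beta$ range over the positive rationals gives $\Phi_m\le b$ almost everywhere. Letting $m\to\infty$ proves (7). ∎

It remains to prove Lemma 6. We first need an optimal stopping bound with a Lipschitz terminal cost.

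**Lemma 5.** *Fix $u>-c$. There are a Lipschitz function $\phi$ with $0\le\phi(z)\le e^z$, and a function $H\ge0$, such that*
$$\mathbb E\big[\phi(x-Z_S)+JS\big]\ge H(x)$$
*for every real $x$ and every bounded stopping time $S$ of the samples generating $Z$. Moreover, $H(x)=x+1+\log\gamma+\chi+o(1)$ as $x\to\infty$.*

*Proof.* Let $H(x)=\inf_S\mathbb E[e^{x-Z_S}+JS]$, over integrable stopping times.

We use the following theorem of Lorden (1977); see also Fellouris and Tartakovsky (2012, Section 2.1). For a small sampling cost $\epsilon>0$, the risk $\mathbb P_{\theta^0}(S<\infty)+\epsilon\,\mathbb E_\theta S$ is minimised by stopping when the likelihood ratio first reaches $\gamma J/\epsilon$.

Take $\epsilon=Je^{-x}$, and note that $\mathbb P_{\theta^0}(S<\infty)=\mathbb E_\theta e^{-Z_S}$. For large $x$, the infimum $H(x)$ is thus attained by the first passage over $x+\log\gamma$. Now (3) gives the stated expansion.

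Stopping at once from state $z$ costs $e^z$. For $z\ge0$, waiting for the first passage over $z$ costs at most $C_2(1+z)$, by (3). Choose $z_0\ge0$ with $e^{z_0}\ge C_2(1+z_0)$. Let $\phi(z)=e^z$ for $z\le z_0$, and extend $\phi$ by its tangent line beyond $z_0$. Then $\phi(z)\ge C_2(1+z)$ for $z\ge z_0$.

Given $S$, consider the rule that stops at $S$ if $x-Z_S\le z_0$, and otherwise continues until $Z\ge x$. By the strong Markov property, its cost is at most $\mathbb E[\phi(x-Z_S)+JS]$. Its cost is also at least $H(x)$. ∎

**Lemma 6.** *Let $u\in\mathcal U$, and let $\sigma_0\in B$ be a density point of $B$ with $b(\sigma_0)<\infty$. Then*
$$\liminf_n\ w(u)\,e^{\ell_n}\,\mathbb E_{\theta(u,\sigma_0)}\Big[\frac{\Lambda_T(B)}{M_T};E_n\Big]\ge\kappa(u)\,e^{-g(u,\sigma_0)}.$$

*Proof.* We may assume $g(u,\sigma_0)<\infty$. Choose units in which $\sigma_0=1$, and use the notation of Section B with $\ell=\ell_n$.

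**(i) Restricting the scale to $B$ costs nothing.** Put $\eta_s=-\log\Lambda_s(B)\ge0$. We show that
$$\mathbb E\Big[\max_{s_-\le s\le s_+}\eta_s\,;G\Big]\to0.\tag{17}$$
In the variable $h=\sqrt s\,(1/\sigma-1)$, the measure $\Lambda_s$ has density proportional to $e^{\Psi(h)}$ on $h>-\sqrt s$, where
$$\Psi(h)=(s-1)\log\Big(1+\frac h{\sqrt s}\Big)-\frac h{\sqrt s}\sum_{k\le s}(X_k^2+cX_k)-\frac{h^2}{2s}\sum_{k\le s}X_k^2.$$

Work on $G$, with $s_-\le s\le s_+$. Since $\mathbb E[X^2+cX]=1$, we have
$$|\Psi'(0)|\le W:=C\big(1+|Y_{s_-}|/\sqrt{s_-}\big).$$
Also $\Psi''\le-1/C$ everywhere, and $\Psi''\ge-C$ on $[-1,1]$. Hence $\Psi(h)\le CW^2-h^2/C$ everywhere, and $\Psi(h)\ge-W-C$ on $[-1,1]$.

Let $B_s$ be the image of $B$ in the variable $h$. Since $1$ is a density point, the part of any bounded interval outside $B_s$ has length tending to zero. For large $\ell$, therefore, $|B_s\cap[-1,1]|\ge1$, and
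$$\frac{1-\Lambda_s(B)}{\Lambda_s(B)}\le e^{CW^2}\int_{B_s^c}e^{-h^2/C}\,dh\le\delta'_\ell\,e^{CW^2}$$
for deterministic numbers $\delta'_\ell\to0$. So $\eta_s\le\log(1+\delta'_\ell e^{CW^2})$. This bound tends to zero in probability. It is also at most $1+CW^2$, which is bounded in $L^2$. This proves (17).

**(ii) The policy rarely stops early.** Since $b(\sigma_0)<\infty$, Markov's inequality gives
$$\mathbb P_{\theta^0}(T<s_-)\le C(\log n)/n\le C\ell e^{-\ell}.$$
On $G$, we have $Z_s\le\ell-J\ell^{0.6}/2$ for all $s<s_-$. Changing measure at time $T$,
$$\mathbb P_\theta(G,\ T<s_-)\le\mathbb P_\theta\big(T<s_-,\ Z_T\le\ell-J\ell^{0.6}/2\big)\le C\ell e^{-J\ell^{0.6}/2}.$$
Thus $G_2=G\cap\{T\ge s_-\}$ satisfies $\mathbb P_\theta(G_2^c)\le Ce^{-\ell^{0.1}/C}$.

**(iii) Optimal stopping.** Let $S=(\min\{T,s_+\}-s_-)^+$. Given $\mathcal F_{s_-}$, this is a bounded stopping time of the samples generating $Z'$. By (ii), $\mathbb ET\ge s_-+\mathbb ES-o(1)$.

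For real $y$, put $\Xi=\phi(y+x_\ell-Z'_S)$. Apply Lemma 5 conditionally on $\mathcal F_{s_-}$. Using the expansion of $H$ on $G$, and $H\ge0$ off $G$, we get
$$\mathbb E\,\Xi+J\,\mathbb ES\ge y+\mathbb Ex_\ell+1+\log\gamma+\chi-o(1).$$
Fix a real $g'>g(u,\sigma_0)$. For large $n$, we have $J\,\mathbb ET\le\ell+\frac12\log\ell+g'$. Combining these inequalities with (11) yields
$$\liminf_n\mathbb E\,\Xi\ge1+y+\log\gamma+g_w(u)-g'=1+y+\log\frac{\kappa(u)e^{-g'}}{w(u)}.$$
Choose $y=-\log\big(\kappa(u)e^{-g'}/w(u)\big)$. Then $\liminf_n\mathbb E\,\Xi\ge1$.

**(iv) Comparison with the likelihood ratio.** We bound $\Xi$ on three events.

- On $G_2^c$, use $\phi(z)\le C(1+|z|)$ and Cauchy–Schwarz. The contribution to $\mathbb E\,\Xi$ is $o(1)$.
- On $G_2\cap\{T>s_+\}$, Lemma 3 shows that the argument of $\phi$ is at most $-J\ell^{0.6}/2$ for large $\ell$. The contribution is again $o(1)$.
- On $G_2\cap\{T\le s_+\}$, the event $E_n$ holds for large $n$. By (12), the Lipschitz property and $\phi\le\exp$,
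$$\Xi\le\phi(y+\ell-\log M_T-\eta_T)+C(\delta_\ell+\eta_T)\le e^{y+\ell}\,\frac{\Lambda_T(B)}{M_T}+C(\delta_\ell+\eta_T).$$

Together with (17) and (iii), these bounds give
$$\liminf_n\ e^{\ell}\,\mathbb E_\theta\Big[\frac{\Lambda_T(B)}{M_T};E_n\Big]\ge e^{-y}=\frac{\kappa(u)e^{-g'}}{w(u)}.$$
Letting $g'\downarrow g(u,\sigma_0)$ completes the proof, including the case $g(u,\sigma_0)=-\infty$. ∎
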